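# Exact Rates of Strong Convergence for the Two-Operator Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type algorithm of Hong and Huang converges strongly to the solution of the two-operator split common fixed point problem that is nearest to an anchor. We study its error for a constant relaxation parameter, anchoring weights $c/(n+n_0)$, and an anchor that is not a solution. For semialgebraic firmly nonexpansive mappings in finite dimensions and $c>1$, the error obeys an exact power law and has a limiting direction, both independent of the starting point. For such mappings, $c>1/2$, and almost every anchor, we obtain an expansion in which the starting point enters with exponents given by the curvatures of the solution set. If the mappings are also proximity operators and $c>1$, the exponent known under a Hölder error bound is doubled for almost every anchor. For split feasibility with arbitrary closed convex sets, a Hilbert space of any dimension, and finitely many measurements, the error has exact order $1/n$ for $c>1$, each anchor, and almost all solvable data. For each $c<1$, we construct problems whose rescaled error follows any prescribed bounded trajectory of a polynomial vector field.

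## 1. Introduction

In what follows, $\mathscr H_1$ and $\mathscr H_2$ are real Hilbert spaces and $A:\mathscr H_1\to\mathscr H_2$ is a bounded linear operator. We write $P_C$ for the metric projection onto a closed convex set $C$ and $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S$. "Almost every" refers to Lebesgue measure, and $K$ is a positive constant that may change from line to line.

The split feasibility problem (SFP) of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed and convex. It is commonly solved by Byrne's CQ algorithm [2]. Censor and Segal [3] and Moudafi [4] replaced the two sets by fixed point sets. The resulting two-operator split common fixed point problem (SCFP) asks for a point of

$$\Omega=\{x\in\mathrm{Fix}(S):Ax\in\mathrm{Fix}(T)\}.\tag{1}$$

We assume that $S$ and $T$ are firmly nonexpansive and that $\Omega\ne\varnothing$. We put $U=I-\gamma A^*(I-T)A$, where $\gamma>0$ and $\gamma\|A\|^2\le1$.

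Cui, Su, and Wang [5] approximated the minimum norm solution by the damped projection method. With a constant relaxation parameter $b$, it reads

$$x_{n+1}=(1-b)x_n+bS[(1-a_n)Ux_n].\tag{2}$$

Hong and Huang [6] proposed instead an iteration of Halpern type [7],

$$x_{n+1}=a_nu+(1-a_n)[bx_n+(1-b)SUx_n].\tag{3}$$

They proved that it converges strongly to $p=P_\Omega u$ if $0<b<1$, $a_n\to0$, and $\sum a_n=\infty$.

They also found experimentally that (3) was usually faster and "more consistent" than (2). In their first test, (3) stopped after exactly 91018 steps from each of three starting points, while the counts for (2) varied by a factor of more than six. Their convergence theorem does not explain this. Two questions arise: what is the leading term of $x_n-p$, and when is it independent of $x_1$?

Much of the quantitative theory of Halpern's iteration concerns the fixed point residual, whose optimal order is $1/n$ [8, 9]. For the error itself, the closest result known to us is due to Barros, Guigues, Behling, and Santos [10]. For intersections of convex sets in $\mathbb R^d$ with a Hölder error bound of exponent $\theta$, they prove

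$$\operatorname{dist}(x_n,\Omega)=O\big(a_n^{\theta/(2-\theta)}\big),\qquad\|x_n-p\|=O\big(a_n^{\theta/(4-2\theta)}\big).\tag{4}$$

These upper bounds hold for all anchors and a broad class of projection schemes. For weights of order $1/n$, the second gives only $O(n^{-1/2})$, even when $\theta=1$.

We study (3) with

$$a_n=\frac{c}{n+n_0},\qquad c>0,\qquad n_0>c-1,\qquad0\le b<1,\qquad u\notin\Omega.\tag{5}$$

The experiments in [6] use $c=n_0=1$ and $b=1/2$. We call the algorithm *consistent* if $\|x_n-x_n'\|=o(\|x_n-p\|)$ for the sequences generated by any two starting points. Our main results are the following. In (i)–(iii), the spaces are finite-dimensional and $S,T$ are semialgebraic.

(i) For every anchor there is a rational $q\in(0,1]$ such that, if $c>q$, then $n^q(x_n-p)$ has a nonzero limit independent of $x_1$ (Theorem 7).

(ii) Let $c>1/2$. For almost every anchor, we determine $x_n-p$ up to $o(n^{-q})$. The starting point enters through terms of order $n^{-c(1+\|u-p\|\kappa)}$, where $\kappa$ runs through the curvatures of $\Omega$ at $p$. If $\kappa_1$ is the least curvature, the algorithm is consistent when

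$$c\,(1+\|u-p\|\kappa_1)>q.\tag{6}$$

For $b>1/4$, it is inconsistent when the strict inequality is reversed (Theorem 8 and Corollary 9).

(iii) If $S$ and $T$ are proximity operators and $c>1$, then $\|x_n-p\|=O(\operatorname{dist}(x_n,\Omega))$ for almost every anchor. The second exponent in (4) is then doubled (Theorem 10).

(iv) For the SFP with arbitrary closed convex sets, arbitrary $\mathscr H_1$, and $\mathscr H_2=\mathbb R^m$, the error has exact order $1/n$ for $c>1$, each anchor, and almost every translate of $Q$ that leaves the problem solvable (Theorem 11).

(v) For each $c<1$ and each bounded trajectory of a polynomial vector field, there is a semialgebraic problem for which $n(x_n-p)$ follows that trajectory in logarithmic time. Thus exceptional anchors must be excluded in (ii) (Theorem 12).

The existence of a limiting direction is a counterpart, for anchored iterations, of Thom's gradient conjecture, proved in [11]. Several of our tools have earlier sources. Comparison with a regularization path goes back to Halpern [7]; see also [12]. Thresholds for steps of size $c/n$ and shadowing in logarithmic time are familiar in stochastic approximation [13, 14]. Generic regularity of convex programs is studied in [15, 16].

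In Section 4, we derive two of the iteration counts reported in [6] and show that, on the first test problem there, taking $c=2$ reverses the ranking of (2) and (3).

## 2. Preliminaries

A mapping $S$ is *firmly nonexpansive* if $\|Sx-Sx'\|^2\le\langle x-x',Sx-Sx'\rangle$ for all $x,x'$, or equivalently if $2S-I$ is nonexpansive. A *proximity operator* is the resolvent of the subdifferential of a proper lower semicontinuous convex function. Metric projections are examples. Put

$$G=bI+(1-b)SU,\qquad F=I-G.$$

**Lemma 1.** *We have $\mathrm{Fix}(G)=\Omega$ and*

$$\begin{aligned}\langle Fx-Fx',x-x'\rangle&\ge\tfrac34\|Fx-Fx'\|^2,\\ \|Gx-Gx'\|^2&\le\|x-x'\|^2-\tfrac12\|Fx-Fx'\|^2.\end{aligned}\tag{7}$$

*If $b>1/4$, then $G$ is bijective.*

*Proof.* The first assertion is [6, Lemma 6]. Since $U$ is firmly nonexpansive, $SU$ is $2/3$-averaged [17]. Hence $I-SU$ satisfies the first inequality in (7), and so does $F=(1-b)(I-SU)$. The second inequality follows by expansion. Finally, $F$ has Lipschitz constant $\frac43(1-b)$, which is less than $1$ if $b>1/4$. □

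For $0<a<1$, let $Z(a,u)$ be the unique solution $z$ of

$$z=au+(1-a)Gz,\qquad\text{equivalently}\qquad(1-a)Fz=a(u-z).\tag{8}$$

**Lemma 2.** *The mapping $Z(a,\cdot)$ is injective and nonexpansive, $Z(a,u)\to p$ as $a\to0$, and $\|Z(a,u)-p\|\ge\frac37a\|u-p\|$. The iterates (3) are bounded and satisfy*

$$x_n=Z(a_n,u+y_n),\qquad\text{where}\qquad y_n=\frac{x_n-x_{n+1}}{a_n}.\tag{9}$$

*Proof.* The limit is Browder's theorem [18]. Injectivity, nonexpansiveness, and (9) follow directly from (8). By (7) and (8), $a\|u-z\|\le\frac43\|z-p\|$, which gives the lower bound. Induction gives $\|x_n-p\|\le\max\{\|x_1-p\|,\|u-p\|\}$. □

Thus every iterate lies exactly on the regularization path of a displaced anchor. Much of our work consists in estimating the displacement $y_n$.

**Lemma 3** (compare [13, 19]). *Let $s_n\ge0$ and $\varepsilon,q>0$.*

(a) *If $s_{k+1}\le(1-a_k+Kk^{-1-\varepsilon})s_k+Kk^{-1-q}$ for $N\le k<n$, then*

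$$s_n\le K'n^{-c}\Big(N^cs_N+\sum_{k=N}^{n-1}k^{c-1-q}\Big).$$

*In particular, $s_n\le K''(N^\rho s_N+1)n^{-\rho}$ for $0<\rho<\min\{c,q\}$. The constants do not depend on $N$ or $n$.*

(b) *If $s_{n+1}\le(1-\varepsilon/n)s_n+o(1/n)$, then $s_n\to0$.*

*Proof.* For (a), iterate the inequality and use $\prod_{j=k}^{n-1}(1-a_j+Kj^{-1-\varepsilon})=O((k/n)^c)$. Part (b) is a case of Xu's lemma [19]. □

A mapping between Euclidean spaces is *semialgebraic* if its graph is a finite union of sets described by finitely many polynomial equations and inequalities. More generally, *definable* means definable in a fixed o-minimal expansion of the real field. This also allows, for example, exponentials and logarithms. If $S,T$ belong to either class, then so does $Z$.

**Lemma 4** (see [20]). *A definable function $g:(0,1)\to\mathbb R$ is $C^1$ near $0$ and has a limit in $[-\infty,\infty]$ there. If this limit is finite, then $ag'(a)\to0$. If $g$ is semialgebraic and positive, then $g(a)\sim Ka^q$ for some rational $q$.*

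We call $u\notin\Omega$ *regular* if, for small $a>0$ and $u'$ near $u$,

$$Z(a,u')=P_\Omega u'+a^qV(a^{1/m},u'),\qquad v:=V(0,u)\ne0,\tag{10}$$

where $m\in\mathbb N$, $q\in(0,1]$ is rational, $P_\Omega$ is real analytic near $u$, and $V$ is real analytic near $(0,u)$. The next lemma is a form of Puiseux's theorem with parameters [21].

**Lemma 5.** *If the spaces are finite-dimensional and $S,T$ are semialgebraic, then almost every $u\notin\Omega$ is regular.*

*Proof.* Each coordinate of $Z(a,u')$ is a root of a nonzero square-free polynomial whose coefficients are polynomials in $(a,u')$. Write the product of all the leading coefficients and discriminants as $a^j(D_0(u')+aD_1(a,u'))$, with $D_0\not\equiv0$.

Suppose that $u\notin\Omega$ and $D_0(u)\ne0$. For small complex $a\ne0$ and complex $u'$ near $u$, all roots are simple and $O(|a|^{-j})$. After a substitution $a=\tau^m$, they are single-valued and holomorphic, with at most a pole along $\tau=0$. By continuity, each coordinate of $Z$ agrees with one root for $\tau>0$ and real $u'$. Lemma 2 excludes the pole and identifies the value at $\tau=0$.

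Hence $Z(\tau^m,u')=P_\Omega u'+\tau^iV(\tau,u')$ with $i\ge1$ and $V(0,\cdot)\not\equiv0$. The lower bound in Lemma 2 gives $i\le m$. The zero sets of $D_0$ and $V(0,\cdot)$ are null, and countably many such neighborhoods suffice. □

At a regular anchor, put $J=P_\Omega'(u)$. Since $P_\Omega$ is a nonexpansive gradient of a convex function, $J$ is symmetric and $0\le J\le I$. Since $P_\Omega$ is constant on the ray from $p$ through $u$, we also have $J(u-p)=0$. Write the eigenvalues of $J$ as $1/\lambda$, where

$$\lambda=1+\|u-p\|\kappa\in[1,\infty].\tag{11}$$

On $(u-p)^\perp$, the numbers $\kappa$ are the generalized principal curvatures of $\Omega$ at $p$ in the direction $u-p$ [22]. They are the usual principal curvatures if $\Omega$ is bounded by a $C^2$ hypersurface near $p$. We denote the eigenspaces by $E_\lambda$, the component of $x$ in $E_\lambda$ by $x^\lambda$, and the least $\lambda$ by $\lambda_1$.

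**Lemma 6** (Alexandrov; see [23]). *A finite convex function on an open convex subset of $\mathbb R^m$ has a second-order Taylor expansion at almost every point.*

## 3. Main Theorems

In this section, $\{x_n\}$ is generated by (3) under the conditions (5). The first theorem covers every anchor.

**Theorem 7.** *Let the spaces be finite-dimensional and let $S,T$ be definable. Put $\varphi(a)=\|Z(a,u)-p\|$. Then $q=\lim_{a\to0}a\varphi'(a)/\varphi(a)$ exists and lies in $[0,1]$. If $c>q$, there is a vector $w\ne0$ such that, for every $x_1$,*

$$x_n=p+\varphi(a_n)\,(w+o(1)).\tag{12}$$

*If $S,T$ are semialgebraic, then $q$ is a positive rational number and $\varphi(a_n)\sim Kn^{-q}$.*

*Proof.* By Lemma 4, $q$ exists in $[-\infty,\infty]$. It lies in $[0,1]$ because $Ka\le\varphi(a)\to0$. The last assertion also follows from Lemma 4.

For each $y$, the limit

$$L(y)=\lim_{a\to0}\frac{Z(a,u+\varphi(a)y)-p}{\varphi(a)}$$

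exists, since the quotient is definable and has norm at most $1+\|y\|$. The mapping $L$ is nonexpansive and $\|L(0)\|=1$. As $q/c<1$, the equation

$$w=L\big(\tfrac qcw\big)\tag{13}$$

has a unique solution, and this solution is not zero.

Put $X(a)=Z(a,u+\frac qc\varphi(a)w)$. Then $(X(a)-p)/\varphi(a)\to w$. Applying Lemma 4 to this quotient gives $aX'(a)=\varphi(a)(qw+o(1))$. Since $\log(a_n/a_{n+1})\sim1/n$, integration yields

$$\frac{\varphi(a_n)}{\varphi(a_{n+1})}=1+\frac{q+o(1)}n,\qquad X(a_n)-X(a_{n+1})=\frac{\varphi(a_n)}n(qw+o(1)).$$

By (8), therefore,

$$a_nu+(1-a_n)GX(a_n)=X(a_n)-\tfrac qca_n\varphi(a_n)w=X(a_{n+1})+o(\varphi(a_n)/n).$$

Subtract this from (3). The numbers $s_n=\|x_n-X(a_n)\|/\varphi(a_n)$ satisfy

$$s_{n+1}\le\Big(1-\frac{c-q+o(1)}n\Big)s_n+o(1/n).$$

Lemma 3(b) gives $s_n\to0$, which proves (12). □

Theorem 7 does not cover $c=q=1$, a case that occurs in the experiments of [6]. For $c\le q$, the curvature of $\Omega$ matters. At a regular anchor, define

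$$\beta_n(\lambda)=\begin{cases}\dfrac{a_n^q}{1-q/(c\lambda)},&c\lambda\ne q,\\[2mm] q\,a_n^q\log n,&c\lambda=q,\end{cases}\qquad E=\bigoplus_{c\lambda\le q}E_\lambda .$$

**Theorem 8.** *Let the spaces be finite-dimensional, let $S,T$ be semialgebraic, let $u$ be regular, and let $c>1/2$. For every $x_1$ there is $\xi\in E$ such that*

$$x_n=p+\sum_{c\lambda\le q}n^{-c\lambda}\xi^\lambda+\sum_\lambda\beta_n(\lambda)v^\lambda+o(n^{-q}).\tag{14}$$

*If $b>1/4$, then every $\xi\in E$ arises from some starting point.*

*Proof.* By (10), $\varphi(a)\sim\|v\|a^q$ and $L(y)=v/\|v\|+Jy$. If $c>q$, then $E=\{0\}$, and (14) follows from (12) and (13). We may therefore assume that $1/2<c\le q\le1$. Fix $\rho\in(1/2,c)$.

*Step 1. We show that $\liminf\|y_n\|=0$.* Put $z_n=Z(a_n,u)$ and $d_n=\|x_n-z_n\|$. We have

$$x_{n+1}-z_n=(1-a_n)(Gx_n-Gz_n),\qquad\|z_{n+1}-z_n\|=O(n^{-1-q}).$$

Lemma 3(a) gives $d_n=O(n^{-\rho})$. Then (7) gives

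$$d_{n+1}^2\le d_n^2-\tfrac12\|Fx_n-Fz_n\|^2+O(n^{-1-2\rho}).$$

Summing over $N\le n<2N$, we find an index in this range with $\|Fx_n-Fz_n\|=O(N^{-1/2-\rho})$. By (8) and (9),

$$(1-a_n)(Fx_n-Fz_n)=a_n(y_n-x_n+z_n).$$

At that index, $\|y_n\|=O(N^{1/2-\rho})$, which tends to zero.

*Step 2. There are $r,N_0,K$ such that $N\ge N_0$ and $\|y_N\|\le r$ imply*

$$\|y_n\|\le K(N^\rho\|y_N\|+1)n^{-\rho}\qquad(n\ge N).\tag{15}$$

Choose $R>0$ so that (10) applies on a neighborhood of the closed ball of radius $R$ about $u$. For $\|y\|\le R$, put

$$\eta_n(y)=\frac{Z(a_n,u+y)-Z(a_{n+1},u+y)}{a_n}.$$

Differentiating (10) shows that, uniformly on this ball,

$$\|\eta_n\|+\|\eta_n'\|=O(n^{-q}),\qquad\|\eta_{n+1}-\eta_n\|=O(n^{-1-q}).\tag{16}$$

Suppose that $n$ is large and $\|y_n\|\le R/4$. Put $\omega_n=y_n-\eta_n(y_n)$ and $\hat x=Z(a_{n+1},u+y_n)$. By (9), $\hat x-x_{n+1}=a_n\omega_n$. Subtracting the equations (8) for $\hat x$ and $x_{n+1}$ gives

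$$y_{n+1}=y_n-a_n\omega_n-f_n,\qquad f_n=\frac{1-a_{n+1}}{a_{n+1}}(F\hat x-Fx_{n+1}).$$

Since $a_{n+1}/a_n\to1$, (7) gives $\langle f_n,\omega_n\rangle\ge\frac23\|f_n\|^2$. Consequently $\|f_n\|\le\frac32\|\omega_n\|$, $\|y_{n+1}\|\le R$, and

$$\|(1-a_n)\omega_n-f_n\|^2+\tfrac14\|f_n\|^2\le(1-a_n)^2\|\omega_n\|^2.\tag{17}$$

Now $\omega_{n+1}=(1-a_n)\omega_n-f_n+\eta_n(y_n)-\eta_{n+1}(y_{n+1})$. By (16), (17), and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|\omega_{n+1}\|&\le\|(1-a_n)\omega_n-f_n\|+Kn^{-q}\|f_n\|+Kn^{-1-q}\\&\le(1+4K^2n^{-2q})^{1/2}(1-a_n)\|\omega_n\|+Kn^{-1-q}.\end{aligned}$$

Because $2q>1$, Lemma 3(a) gives (15) at $n$, provided that $\|y_k\|\le R/4$ for $N\le k<n$. The right side of (15) is at most $K(r+N_0^{-\rho})$. Choose $r$ and $N_0$ to make this at most $R/4$. Induction then proves (15) for all $n\ge N$.

*Step 3. We derive the expansion.* Steps 1 and 2 give $y_n=O(n^{-\rho})$. Put $e_n=x_n-p$. Since $2\rho>1\ge q$, (9) and (10) give, for some $\varepsilon\in(0,1/2)$,

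$$e_n=Jy_n+a_n^qv+O(n^{-q-\varepsilon}).\tag{18}$$

For the component in $E_\infty=\ker J$, this is (14). For finite $\lambda$, substitute $y_n=(e_n-e_{n+1})/a_n$ to obtain

$$e_{n+1}^\lambda=(1-\lambda a_n)e_n^\lambda+\lambda a_n^{1+q}v^\lambda+O(n^{-1-q-\varepsilon}).$$

By Taylor's formula, $\beta_n(\lambda)v^\lambda$ satisfies the same relation. Put $g_n=e_n^\lambda-\beta_n(\lambda)v^\lambda$. Since $g_n=O(n^{-\rho})$ and $1-\lambda a_n=(n/(n+1))^{c\lambda}+O(n^{-2})$, we get

$$(n+1)^{c\lambda}g_{n+1}-n^{c\lambda}g_n=O(n^{c\lambda-1-q-\varepsilon}).$$

If $c\lambda>q$, summation gives $g_n=o(n^{-q})$. If $c\lambda\le q$, then $n^{c\lambda}g_n$ converges to some $\xi^\lambda\in E_\lambda$, and

$$g_n=n^{-c\lambda}\xi^\lambda+O(n^{-q-\varepsilon}).\tag{19}$$

This proves (14).

*Step 4. We show that every $\xi_*\in E$ occurs.* Let $b>1/4$ and let $N$ be large. For $y\in E$ with $\|y\|\le N^{-\rho}$, Lemma 1 provides a starting point with $x_N=Z(a_N,u+y)$, so that $y_N=y$. By (15), the estimates of Step 3 hold for $n\ge N$ with constants independent of $N$ and $y$. The resulting coefficient $\xi(y)$ is thus a uniform limit of continuous functions of $y$.

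Taking $n=N$ in (18) and (19) gives

$$\sum_{c\lambda\le q}\lambda N^{-c\lambda}\xi^\lambda(y)=y+O(N^{-q}\log N).$$

Since $\rho<c\le q$, the continuous mapping

$$y\mapsto y-\sum_{c\lambda\le q}\lambda N^{-c\lambda}\big(\xi^\lambda(y)-\xi_*^\lambda\big)$$

sends the ball $\|y\|\le N^{-\rho}$ of $E$ into itself for large $N$. Brouwer's theorem gives a fixed point, and there $\xi(y)=\xi_*$. □

**Corollary 9.** *Under the hypotheses of Theorem 8, $(x_n-p)/\|x_n-p\|$ converges for every starting point. If $c\lambda_1>q$, the algorithm is consistent and*

$$x_n=p+a_n^q\big(I-\tfrac qcJ\big)^{-1}v+o(n^{-q}).\tag{20}$$

*If $c\lambda_1<q$ and $b>1/4$, it is not consistent.*

*Proof.* Since $v\ne0$ and the eigenspaces are orthogonal, (14) has a nonzero leading term. If $c\lambda_1>q$, it reduces to (20). If $c\lambda_1<q$, choose two starting points with opposite nonzero coefficients $\xi^{\lambda_1}$. □

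Apart from $c$, the exponents $c\lambda$ depend only on $u$ and the set $\Omega$. The exponent $q$ also depends on the operators. We next bound it from below.

**Theorem 10.** *In addition to the hypotheses of Theorem 8, let $S,T$ be proximity operators and let $c\lambda_1>q$; the latter holds whenever $c>1$. Then $\|x_n-p\|=O(\operatorname{dist}(x_n,\Omega))$. If, for some $\theta\in(0,1]$ and all $x$ near $p$,*

$$\operatorname{dist}(x,\Omega)\le K(\|x-Sx\|+\|Ax-TAx\|)^\theta,\tag{21}$$

*then $q\ge\theta/(2-\theta)$, and hence $\|x_n-p\|=O(n^{-\theta/(2-\theta)})$.*

*Proof.* The mappings $I-S$ and $I-T$ are gradients of Moreau envelopes $\phi_S$ and $\phi_T$ [17], which we normalize to have minimum zero. Then $I-U$ is the gradient of $\phi_U=\gamma\phi_T\circ A$. Each of these functions $\phi$ is convex and has a nonexpansive gradient. For any minimizer $\bar x$, it therefore satisfies

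$$\tfrac12\|\nabla\phi(x)\|^2\le\phi(x)\le\tfrac12\|x-\bar x\|^2-\tfrac12\|x-\nabla\phi(x)-\bar x\|^2.\tag{22}$$

For small $|s|$, put $u_s=u+sv$, $p_s=P_\Omega u_s$, $z=Z(a,u_s)$, and

$$k=z-Uz,\qquad\ell=Uz-SUz,\qquad t=\frac a{(1-a)(1-b)},$$

$$\Gamma=\tfrac12\|u_s-p_s\|^2-\tfrac12\|u_s-z\|^2.$$

By (8), $k+\ell=t(u_s-z)$. Adding two instances of (22) gives

$$\tfrac12(\|k\|^2+\|\ell\|^2)\le\phi_S(Uz)+\phi_U(z)\le\langle k+\ell,z-p_s\rangle\le t\Gamma.\tag{23}$$

Thus

$$h=\Gamma-t^{-1}\big[\phi_S(Uz)+\phi_U(z)-\tfrac12\|\ell\|^2\big]$$

satisfies $0\le h\le\Gamma$.

For fixed $a$, all these quantities are Lipschitz in $s$. At almost every $s$, the derivative of the bracket is

$$\langle k+\ell,z'\rangle-\langle\ell,k'+\ell'\rangle=t\langle u_s-z,z'\rangle-t\langle\ell,v-z'\rangle,$$

while $\Gamma'=\langle z-p_s,v\rangle+\langle u_s-z,z'\rangle$. Hence

$$h'=\langle z-p_s,v\rangle+\langle\ell,v-z'\rangle.\tag{24}$$

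By (10), $a^{-q}\Gamma$ converges uniformly, as $a\to0$, to the nonnegative analytic function $\sigma(s)=\langle u_s-p_s,V(0,u_s)\rangle$. Integrate (24), divide by $a^q$, and let $a\to0$. Using $\|z'\|\le\|v\|$, $\|\ell\|^2\le2t\Gamma$, and $t=O(a^q)$, we obtain for small $s>0$

$$\int_0^s\langle V(0,u_\tau),v\rangle\,d\tau\le\sigma(s)+K\int_0^s\sqrt{\sigma(\tau)}\,d\tau.$$

The left side is $s\|v\|^2+O(s^2)$. If $\sigma(0)$ were zero, then $\sigma(s)=O(s^2)$ and the right side would be $O(s^2)$. Therefore

$$\langle v,u-p\rangle=\sigma(0)>0.\tag{25}$$

Every $x$ satisfies $\|u-p\|\operatorname{dist}(x,\Omega)\ge\langle x-p,u-p\rangle$. Since $J(u-p)=0$, (20) and (25) show that $\operatorname{dist}(x_n,\Omega)$ and $\|x_n-p\|$ both have exact order $n^{-q}$.

Finally, take $s=0$. By (22) and (23), both residuals in (21) at $x=z$ are $O(\sqrt{t\Gamma})=O(a^{(1+q)/2})$. By (25), $\operatorname{dist}(z,\Omega)$ has exact order $a^q$. Thus $q\ge\theta(1+q)/2$, as required. □

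For the SFP, the order $1/n$ can be proved without semialgebraicity or smoothness. Here the anchor is arbitrary, so the minimum norm solution is included, and the exceptional set lies in the data space.

**Theorem 11.** *Let $\mathscr H_1$ be any Hilbert space, let $\mathscr H_2=\mathbb R^m$, and let $C\subset\mathscr H_1$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets. Fix $u$, and take $S=P_C$ and $T=P_{Q+f}$. For almost every $f$ such that $\Omega\ne\varnothing$ and $u\notin\Omega$, and for every $x_1$,*

$$\|x_n-p\|+n\|x_{n+1}-x_n\|=\begin{cases}O(n^{-1}),&c>1,\\O(n^{-1}\log n),&c=1,\\O(n^{-c}),&c<1,\end{cases}\tag{26}$$

*and $\liminf n\|x_n-p\|>0$.*

*Proof.* The function

$$\mathcal V(f)=\inf\{\tfrac12\|x-u\|^2:x\in C,\ Ax\in Q+f\}$$

is convex and is finite exactly on the convex set $A(C)-Q$, whose boundary is null. By Lemma 6, we may assume that $f$ is an interior point and that there are $\mu_*,K_0,r_0$ with

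$$0\le\mathcal V(f+h)-\mathcal V(f)+\langle\mu_*,h\rangle\le K_0\|h\|^2\qquad(\|h\|\le r_0).\tag{27}$$

The left inequality holds for all $h$. Taking $h=A(x-p)$ with $x\in C$ shows that $p$ minimizes $\frac12\|x-u\|^2+\langle\mu_*,Ax\rangle$ on $C$. That is, $p=P_C(u-A^*\mu_*)$.

Put $t_n=a_n/((1-a_n)(1-b))$, $s_n=SUx_n$, $r_n=TAx_n$, and

$$\nu_n=\frac{x_n-s_n}{t_n},\qquad\mu_n=\frac{\gamma(Ax_n-r_n)}{t_n},\qquad\pi_n=\nu_n-A^*\mu_n.$$

Then $\pi_n$ is an outer normal to $C$ at $s_n$, and $\mu_n$ is an outer normal to $Q+f$ at $r_n$. By (8) and (9), $\nu_n=u+y_n-x_n$. Put also $\nu_*=u-p$, $\pi_*=\nu_*-A^*\mu_*$, and $\delta_n=\|y_n\|+1/n$.

*Step 1. We show that*

$$\|x_n-p\|+\|\mu_n-\mu_*\|+\|\nu_n-\nu_*\|\le K\delta_n.\tag{28}$$

Let $\tilde s_n=P_C(u-A^*\mu_n)$. Since

$$s_n=P_C(s_n+\pi_n)=P_C(u-A^*\mu_n+y_n-t_n\nu_n),$$

we have $\|\tilde s_n-x_n\|\le K\delta_n$. Also $\|\tilde s_n-p\|\le\|A\|\|\mu_n-\mu_*\|$. It therefore suffices to bound $\mu_n-\mu_*$.

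Put $h_n=A\tilde s_n-r_n$. The point $\tilde s_n$ is feasible for the data $f+h_n$ and minimizes $\frac12\|x-u\|^2+\langle\mu_n,Ax\rangle$ on $C$. Together with the normality of $\mu_n$, this gives

$$\mathcal V(f+h)\ge\mathcal V(f+h_n)-\langle\mu_n,h-h_n\rangle.$$

By (27), it follows that $K_0\|h\|^2\ge\langle\mu_*-\mu_n,h-h_n\rangle$ for $\|h\|\le r_0$. Since $h_n=A(\tilde s_n-x_n)+t_n\mu_n/\gamma$ and $\langle\mu_*-\mu_n,\mu_n\rangle\le\langle\mu_*-\mu_n,\mu_*\rangle$, there is $K_1$ with

$$\langle\mu_*-\mu_n,h_n\rangle\le K_1\delta_n\|\mu_*-\mu_n\|.$$

If $2K_1\delta_n\le r_0$, take $h$ of length $2K_1\delta_n$ in the direction $\mu_*-\mu_n$. This gives $\|\mu_n-\mu_*\|\le4K_0K_1\delta_n$.

For the other indices, it is enough to prove $\|\mu_n\|\le K(1+\|y_n\|)$. Since $f$ lies in the interior of a simplex contained in $A(C)-Q$, there are uniformly bounded points $x^h\in C$ with $Ax^h-h\in Q+f$ for all small $h$. Adding the two normal inequalities gives

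$$-\langle\mu_n,h\rangle\le\langle\nu_n,s_n-x^h\rangle+t_n\big(\langle A^*\mu_n,\nu_n\rangle-\gamma^{-1}\|\mu_n\|^2\big).$$

The last term is at most $t_n\|\nu_n\|^2/4$, and $s_n$ and $t_n\nu_n$ are bounded. Hence $\|\mu_n\|\le K\|\nu_n\|\le K(1+\|y_n\|)$. This proves (28).

*Step 2. We estimate $\delta_n$.* Let $\Delta$ denote the forward difference. Monotonicity of the normal cones gives $\langle\Delta\pi_n,\Delta s_n\rangle+\langle\Delta\mu_n,\Delta r_n\rangle\ge0$. Substituting $s_n=x_n-t_n\nu_n$, $r_n=Ax_n-t_n\mu_n/\gamma$, and $\Delta x_n=-a_ny_n$, we obtain

$$a_n\langle y_n,\Delta\nu_n\rangle\le-t_{n+1}B_n+(t_n-t_{n+1})D_n,\tag{29}$$

where

$$\begin{aligned}B_n&=\|\Delta\nu_n\|^2-\langle A^*\Delta\mu_n,\Delta\nu_n\rangle+\gamma^{-1}\|\Delta\mu_n\|^2\\&\ge\tfrac23\|\Delta\nu_n\|^2+\tfrac1{4\gamma}\|\Delta\mu_n\|^2,\\D_n&=\langle\Delta\pi_n,\nu_n\rangle+\gamma^{-1}\langle\Delta\mu_n,\mu_n\rangle.\end{aligned}$$

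Put $\psi_n=\langle\pi_n-\pi_*,\nu_*\rangle+\gamma^{-1}\langle\mu_n-\mu_*,\mu_*\rangle$. By (28),

$$\psi_n=O(\delta_n),\qquad D_n=\Delta\psi_n+O(\delta_n\sqrt{B_n}).$$

Square the identity $y_{n+1}=(1-a_n)y_n+\Delta\nu_n$ and use (29). Since $(1-a_n)t_{n+1}/a_n\to1/(1-b)\ge1$ and $\|\Delta\nu_n\|^2\le\frac32B_n$, we get for large $n$

$$\begin{aligned}\|y_{n+1}\|^2&\le(1-a_n)^2\|y_n\|^2-\tfrac14B_n+\varepsilon_nD_n\\&\le(1-a_n)^2\|y_n\|^2+\varepsilon_n\Delta\psi_n+Kn^{-2}\delta_n^2,\end{aligned}\tag{30}$$

where

$$\varepsilon_n=\frac{2(1-a_n)(t_n-t_{n+1})}{a_n}=\frac2{(1-b)(n+1+n_0-c)}.$$

Choose $K_2$ so large that

$$\mathcal E_n:=\|y_n\|^2-\varepsilon_{n-1}\psi_n+K_2n^{-2}\ge\tfrac14\delta_n^2.$$

Since $(1-a_n)^2\varepsilon_{n-1}-\varepsilon_n=O(n^{-2})$, (30) gives

$$\mathcal E_{n+1}\le(1-a_n)^2\mathcal E_n+Kn^{-2}(\delta_n+\delta_n^2).$$

Therefore

$$\sqrt{\mathcal E_{n+1}}\le(1-a_n+Kn^{-2})\sqrt{\mathcal E_n}+Kn^{-2}.$$

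Lemma 3(a) with $q=1$ and (28) now prove (26). Finally, $2\|x_n-p\|\ge\|x_n-s_n\|=t_n\|\nu_n\|$ and $\nu_n\to u-p\ne0$, which proves the lower bound. □

The last theorem shows what can happen at an exceptional anchor, even when the solution set is a round ball.

**Theorem 12.** *Let $0<c<1$, and let $W$ be a compactly supported Lipschitz semialgebraic vector field on $\mathbb R^k$. Take $\mathscr H_1=\mathscr H_2=\mathbb R^k\times\mathbb R$, $A=T=I$, and $u=(0,1/c)$. There are $\alpha,\sigma>0$ and a semialgebraic firmly nonexpansive mapping $S$, whose fixed point set is the closed unit ball $B$, with the following property. For every solution of $\chi'=W(\chi)$, some starting point satisfies*

$$n(x_n-p)-\alpha\big(\chi(\sigma\log n),1\big)\to0.\tag{31}$$

*Proof.* *Step 1. We construct $S$.* Let $\zeta$ be the $\mathbb R^k$-component of $x$, and put $h=\min\{\operatorname{dist}(x,B),1\}$. Define $R(x)=(h^2W(\zeta/h),0)$ outside $B$ and $R=0$ on $B$. Because $W$ has compact support, $R$ is Lipschitz, $\|R\|\le Kh^2$, and $\|R'\|\le Kh$ almost everywhere.

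Choose $\varepsilon>0$ so that $\varepsilon K\le1/10$ and so that $\sigma=\varepsilon(1-c)$ satisfies $\sigma\operatorname{Lip}(W)\le c/3$. Put

$$F_0=I-P_B-\varepsilon R,\qquad S=I-\tfrac12F_0.$$

Outside $B$, the derivative $H$ of $I-P_B$ is symmetric with eigenvalues in $[h/2,1]$. Hence, almost everywhere and for every vector $e$,

$$\|F_0'e\|^2\le\tfrac{36}{25}\langle He,e\rangle,\qquad\langle F_0'e,e\rangle\ge\tfrac45\langle He,e\rangle.$$

Thus $\|I-F_0'\|\le1$ almost everywhere, and $S$ is firmly nonexpansive. Since $\|\varepsilon R\|\le h/10$, we have $\mathrm{Fix}(S)=B$ and $p=(0,1)$.

Put $\tau=(1-b)/2$ and $\alpha=(1-c)/\tau$. The mapping $G=I-\tau F_0$ is bijective, because $\tau F_0$ has Lipschitz constant at most $3/5$. We may therefore prescribe $x_N$ at any index $N$.

*Step 2. We derive the rescaled iteration.* The trajectory $\chi$ is bounded, say by $M-1$. For large $N$ and $\|\xi\|\le M$, take $x_N=p+\frac\alpha N(\xi,1)$. All estimates below hold for $n\ge N$, uniformly in $N$ and $\xi$.

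Put $h_n=\operatorname{dist}(x_n,B)$. Convexity of the distance gives $h_{n+1}\le a_n/c+(1-\frac9{10}\tau)h_n$, so $h_n=O(1/n)$. Moreover,

$$\zeta_{n+1}=(1-a_n)\Big[\Big(1-\frac{\tau h_n}{1+h_n}\Big)\zeta_n+\tau\varepsilon h_n^2W(\zeta_n/h_n)\Big],\tag{32}$$

where the last term is zero if $h_n=0$. Lemma 3(a) gives $\zeta_n=O(n^{-c})$.

Suppose that $\|x_n\|>1$ and that the last coordinate of $x_n$ is positive, as is true for $n=N$. Then $x_n=p+O(n^{-c})$. Since $x_{n+1}-x_n=O(1/n)$, expansion of the norm gives

$$\|x_{n+1}\|-1=(1-\tau)h_n+\frac{1-c}n+O(n^{-1-c}).$$

Both properties therefore persist, and $h_n=\alpha/n+O(n^{-1-c})$.

Substitute this in (32) and put $\xi_n=n\zeta_n/\alpha$. The linear terms of order $1/n$ cancel, leaving

$$\xi_{n+1}=\big(1+O(n^{-1-c})\big)\xi_n+\frac\sigma nW(\xi_n)+O(n^{-1-c}).$$

The errors are summable and $W$ has compact support, so $\{\xi_n\}$ is uniformly bounded. If $\Phi_s$ denotes the flow of $\sigma W$, it follows that

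$$\xi_{n+1}=\Phi_{\log(1+1/n)}(\xi_n)+O(n^{-1-c}).\tag{33}$$

*Step 3. We select the trajectory.* The mapping $\Phi_s$ has Lipschitz constant at most $e^{c|s|/3}$. By (33), consecutive terms of $\Phi_{-\log n}(\xi_n)$ differ by $O(n^{-1-2c/3})$. This sequence thus converges uniformly to a continuous function $\Xi(\xi)$, and

$$\xi_n=\Phi_{\log n}(\Xi(\xi))+O(n^{-c/3}).$$

Taking $n=N$ shows that, for large $N$, the mapping $\Phi_{\log N}\circ\Xi$ differs from the identity by at most $1$ on $\|\xi\|\le M$. By Brouwer's theorem, it takes the value $\chi(\sigma\log N)$. For the corresponding $\xi$, we obtain $\xi_n-\chi(\sigma\log n)\to0$. The last coordinate of $x_n$ is $1+h_n+O(n^{-2})$, and (31) follows. □

A polynomial vector field can be cut off outside any ball. Theorem 12 thus produces errors that spiral forever, and errors that follow trajectories of the Lorenz system. We leave open whether a limiting direction exists for almost every anchor when $c\le\min\{q,1/2\}$.

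## 4. Numerical Results

We compare the theory with the computations reported in [6]. The iteration counts below are obtained from closed formulas. In each example, $b=1/2$.

*Example 13.* In [6, Example 11], $C$ is the unit disc centered at $o=(1,1)^\top$, $Q$ is the ball of radius $3$ centered at $(1,1,1)^\top$, and $A$ has rows $(1,2)$, $(3,4)$, $(5,6)$. The parameters are $u=0$, $\gamma=0.01$, and $a_n=1/(n+1)$.

Here $p=(1-1/\sqrt2)o$, and $A$ maps the segment $[0,p]$ into the interior of $Q$. For small $a$ and $u'$ near $0$,

$$Z(a,u')=P_Cu'+\frac{2a}{1+a}(u'-P_Cu').$$

The anchor is therefore regular, with $q=1$, $v=-2p$, and $\lambda_1=1+\|p\|=\sqrt2$. Condition (6) holds, so $x_n=p-2p/n+o(1/n)$ from every starting point.

For $x_1=0$, induction gives

$$x_n=\Big(1-\frac{2(1-2^{-n})}n\Big)p.$$

Up to exponentially small terms, the stopping test $\|x_{n+1}-x_n\|\le10^{-10}$ becomes $n(n+1)\ge2(\sqrt2-1)10^{10}$. It is first met at $n=91018$, the count in [6, Table 1].

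This consistency comes from the curvature of the circle. If the disc is replaced by its supporting half-plane at $p$ and $T=I$, the tangential error is exactly its initial value divided by $n$, and the algorithm is inconsistent. In particular, the condition $c>q$ in Theorem 7 cannot be weakened to $c\ge q$.

*Example 14.* Apply the damped method (2) to the same disc problem, with $a_n=c/(n+n_0)$. Its $n$th step fixes $p$ and has Lipschitz constant $1-a_n/2$. Hence $\|x_n-p\|=O(n^{-c/2})$, and eventually $Ux_n=x_n$. With $d_n=\|x_n-o\|-1$ and $\varepsilon=\min\{c/2,1\}$,

$$\|(1-a_n)x_n-o\|=1+d_n+a_n\|p\|+O(n^{-1-\varepsilon}).\tag{34}$$

If $(1-a_n)x_n\in C$, then $d_{n+1}=d_n+a_n\|p\|/2+o(a_n)$. This cannot persist, because $d_n\to0$. Otherwise $d_{n+1}=d_n/2+O(n^{-2})$, and (34) shows that this second case persists once it occurs at a large index. Thus $d_n=O(n^{-2})$.

The coordinate $\zeta_n$ of $x_n$ orthogonal to the diagonal eventually satisfies

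$$\zeta_{n+1}=\frac12\Big(1+\frac{1-a_n}{\|(1-a_n)x_n-o\|}\Big)\zeta_n=\Big(1-\frac{a_n}{\sqrt2}+O(n^{-1-\varepsilon})\Big)\zeta_n.$$

So $n^{c/\sqrt2}\zeta_n$ has a limit $\xi$, and

$$\|x_n-p\|=(|\xi|+o(1))\,n^{-c/\sqrt2}+O(n^{-2}).$$

For starting points near $p$, $\xi$ has the sign of $\zeta_1$.

When $c=1$ and $\xi\ne0$, method (2) has error of order $n^{-1/\sqrt2}$. It is then slower than (3), and its leading term depends on the starting point. When $c=2$, its error is $O(n^{-\sqrt2})$, while that of (3) is asymptotic to $4\|p\|/n$. The ranking is reversed. We make no claim about the individual counts reported for (2); in particular, the start $x_1=0$ gives $\xi=0$, and its reported count is not explained by this calculation.

*Example 15.* In [6, Example 14], $S$ and $T$ are the proximity operators of $(s-t-1)^2$ and $(s+t-1)^2$ on $\mathbb R^2$. The remaining data are $A=I$, $\gamma=1/2$, $u=(1,1)^\top$, $x_1=0$, and $a_n=1/(n+1)$. The only solution is $p=(1,0)^\top$, so $J=0$.

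The linear part $G_0$ of $G$ has eigenvalues $0.6$ on $(1,-1)^\top$ and $0.8$ on $(1,1)^\top$. Therefore $q=1$ and

$$v=(I-G_0)^{-1}(u-p)=(5/4,\,15/4)^\top,$$

$$n(x_n-p)=v+G_0^{\,n-1}(x_1-p-v).$$

The test $\|x_{n+1}-x_n\|\le10^{-6}$ is first met when $n(n+1)\ge10^6\|v\|$, namely at $n=1988$. Then $x_n\approx(1.0006,0.0019)^\top$. Both values agree with those reported in [6].
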